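\documentclass{ifacconf}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{natbib}
\usepackage{mathtools}
\usepackage{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\D}{\mathbb{D}_\nu}
\newcommand{\1}{\mathbf{1}}
\newcommand{\T}{^{\!\top}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\begin{frontmatter}

\title{The exact worst-case robustness margin of prediction-based switching for uncertain switched affine systems with an input delay}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Uncertain discrete switched affine systems with $d$ steps of input delay are studied under switching laws that are functions of a state prediction. The systems are grouped into classes by three numbers read from the Lyapunov matrices of a nominal limit cycle: a contraction factor $\lambda$, a condition number $\kappa$ and an uncertainty level $\tau$. We show that a semidefinite program of order $d+1$ gives the exact threshold on $\tau$ below which every system of a class, in any dimension, can be made ultimately bounded by such a law. Below the threshold, predictive min-switching succeeds. Above it, one two-mode system defeats every function of the prediction, for every prediction model in the uncertainty polytopes. The threshold is evaluated within a factor $2+\sqrt2$. It decays as $(\lambda\kappa)^{-d}$ if $\lambda\kappa>1$, whereas periodic switching tolerates every $\tau<1-\lambda$. For $d=1$, no such law improves the worst-case margin certified by Portilla, Albea and Seuret by more than a factor $\sqrt{1+\kappa^{-2}}$.
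\end{abstract}

\end{frontmatter}

\section{Introduction}
In a switched affine system, the only control action is the choice of one affine mode among finitely many. Power converters are the standard application. The modes do not share an equilibrium in general, so the natural target of a sampled controller is a limit cycle. Such cycles can be stabilized by combining periodic Lyapunov inequalities \citep{bolzern1988} with a min-switching rule \citep{egidio2020,serieye2023}. The last reference also treats polytopic uncertainty.

When the switching signal is delayed, the usual remedy is to predict the state with a model and to apply a delay-free law to the prediction \citep{cortes2012}. If the model is exact, the delay-free stabilization conditions remain valid \citep{portilla2024}. Exact predictors also exist for linear systems with state-dependent switching and a delayed continuous input \citep{katsanikakis2026}. For inexact models, \citet{findeisen2011} bound the effect of prediction errors in general nonlinear schemes. \citet{karafyllis2013} show on a scalar linear example that the uncertainty tolerated by a given predictor feedback shrinks as the delay grows, and they propose a min-max redesign.

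The closest work is that of \citet{portilla2026}. For polytopic uncertainty and one step of delay, they apply min-switching to a nominal prediction and certify a robust limit cycle by Linear Matrix Inequalities (LMI). They note that the delay-free robust conditions do not carry over, and they propose longer delays as the next step. Their conditions are only sufficient. It is therefore open whether robustness is lost through the Lyapunov function, the min-switching rule, the choice of the model, or the use of a prediction as such. We know of no limitation in the literature that applies to all switching laws of this type.

This paper settles the question in the worst case, for every delay $d$. Let $\lambda$ be the nominal contraction factor along the cycle, $\kappa$ the condition number of the Lyapunov norms, and $\tau$ the size of the uncertainty in these norms. Without delay, every $\tau<1-\lambda$ is tolerated. We define a number $\tau_d$, depending only on $(\lambda,\kappa,d)$, and prove the following.
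\begin{itemize}
\item If $\tau<\tau_d$, predictive min-switching makes every system with these parameters ultimately bounded.
\item If $\tau>\tau_d$, there is a two-mode system with these parameters on which every function of the prediction has arbitrarily large false equilibria, whichever model is selected in the polytopes.
\item The number $\tau_d$ has a closed-form estimate within a factor $2+\sqrt2$. For fixed $\lambda$ and $\kappa\to\infty$, it is asymptotic to $\lambda(1-\lambda)(\lambda\kappa)^{-d}$, uniformly in $d$.
\item For $d=1$, the LMIs of \citet{portilla2026} cover every $\tau<(1-\lambda)/\kappa$. This is within a factor $\sqrt{1+\kappa^{-2}}$ of $\tau_1$. It is exactly optimal if the model is nominal and convergence to an unperturbed limit cycle is required.
\end{itemize}
The proof averages Gram matrices of successive predictions along a trajectory. If the averaged inequalities have no nonzero solution, min-switching is stable. If they have one, we turn it into an equilibrium of one mode and reflect it into an equilibrium of a second mode with the same prediction. No function of the prediction can leave both. The passage between Gram matrices and worst-case instances comes from performance estimation \citep{drori2014,taylor2017}, which \citet{couthures2026} apply to a fixed regulator over a finite horizon. Time averaging of quadratic forms is familiar from the lossless S-procedure \citep{megretski1993}.

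Section~\ref{sec:problem} states the problem and recalls the known results. Section~\ref{sec:margin} defines $\tau_d$ and proves the main result. Section~\ref{sec:example} gives planar examples, and Section~\ref{sec:conclusions} concludes.

\textbf{Notation:} We write $|x|$ for the Euclidean norm and $\|x\|_P=\sqrt{x\T Px}$. The $\ell^1$ and $\ell^\infty$ norms are $|x|_1$ and $|x|_\infty$. For matrices, $|\cdot|$ and $|\cdot|_1$ are the induced norms. The coordinate vectors are $e_1,e_2,\dots$, and $\1$ is a square matrix of ones. Symmetric matrices $M$ of order $d+1$ are indexed by $0,\dots,d$. Deleting the last row and column gives $M^-$, deleting the first ones gives $M^+$, and
$$\psi(M)=M_{00}-2M_{01}+M_{11}.$$

\section{Problem formulation}\label{sec:problem}
\subsection{Delayed systems and prediction-based laws}
For an integer $d\ge1$, consider
\begin{equation}\label{eq:system}
x_{k+1}=A_kx_k+B_k,\quad [A_k,B_k]\in\mathcal P_{\sigma_k},\quad \sigma_{k+d}=u_k .
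\end{equation}
Here $x_k\in\R^n$ is the state, $\sigma_k\in\K=\{1,\dots,K\}$ is the mode active at time $k$, and $u_k$ is the control. Each $\mathcal P_j\subset\R^{n\times(n+1)}$ is a known polytope, in which the plant matrices may vary with time. The initial condition $(x_0,\sigma_0,\dots,\sigma_{d-1})$ is arbitrary. Up to a shift of the index of $\sigma$, the case $d=1$ is the system of \citet{portilla2026}.

A \emph{model} is a choice of $[\hat A_j,\hat B_j]\in\mathcal P_j$ for each $j\in\K$. The prediction $\chi_k^s$ of $x_k$ made $s\le k$ steps earlier is given by
\begin{equation}\label{eq:predictor}
\chi_k^0=x_k,\qquad \chi_{k+1}^{s+1}=\hat A_{\sigma_k}\chi_k^s+\hat B_{\sigma_k}.
\end{equation}
The vector $\chi_{k+d}^d$ depends only on $x_k$ and $\sigma_k,\dots,\sigma_{k+d-1}$, so it is available at time $k$.

\begin{definition}[Prediction-based law]\label{def:law}
A prediction-based law consists of a model and an arbitrary map $f:\R^n\to\K$. It sets $u_k=f(\chi^d_{k+d})$, that is, $\sigma_k=f(\chi_k^d)$ for $k\ge d$.
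\end{definition}

\subsection{Limit cycles and classes of systems}
A cycle $\nu$ is a periodic sequence of modes with period $N_\nu$. Its phases $i\in\D=\{1,\dots,N_\nu\}$ are counted modulo $N_\nu$. Throughout the paper,
$$\lambda\in(0,1),\qquad \kappa>1,\qquad \tau>0,\qquad L=\lambda\kappa .$$

\begin{definition}[Class of systems]\label{def:class}
A member of $\Sigma(\lambda,\kappa,\tau)$ is a system \eqref{eq:system}, with any $n$ and $K$, together with nominal matrices $[\bar A_j,\bar B_j]\in\mathcal P_j$, a cycle $\nu$, vectors $\rho_i$ and symmetric matrices $P_i$ such that
\begin{subequations}\label{eq:class}
\begin{gather}
\rho_{i+1}=\bar A_{\nu(i)}\rho_i+\bar B_{\nu(i)},\label{eq:rho}\\
\bar A_{\nu(i)}\T P_{i+1}\bar A_{\nu(i)}\preceq\lambda^2P_i,\label{eq:lambda}\\
I\preceq P_i\preceq\kappa^2I,\label{eq:kappa}\\
(A-\bar A_{\nu(i)})\T P_{i+1}(A-\bar A_{\nu(i)})\preceq\tau^2P_i\label{eq:tau}
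\end{gather}
\end{subequations}
for all $i\in\D$ and all $[A,B]\in\mathcal P_{\nu(i)}$.
\end{definition}

Conditions \eqref{eq:rho} and \eqref{eq:lambda} correspond to Assumption~1 of \citet{portilla2026}, with $\lambda^2=1-\mu$. After a common scaling of the $P_i$, the other two hold for some $\kappa$ and $\tau$. Thus every system considered there belongs to one of these classes. The effect of the uncertainty on the nominal limit cycle $\{\rho_i\}_{i\in\D}$ is measured by
$$\delta=\max_{i\in\D}\ \max_{[A,B]\in\mathcal P_{\nu(i)}}\|A\rho_i+B-\rho_{i+1}\|_{P_{i+1}} .$$
The \emph{predictive min-switching law} uses the nominal model and
\begin{equation}\label{eq:minswitch}
\sigma_k=\nu(\theta_k),\quad \theta_k\in\argmin_{i\in\D}\|\chi_k^d-\rho_i\|_{P_i},\quad k\ge d .
\end{equation}
With a fixed rule for ties, it is a prediction-based law.

\subsection{Preliminary results on short delays}
Let $a_k=\|x_k-\rho_{\theta_k}\|_{P_{\theta_k}}$. Without delay, \eqref{eq:minswitch} is the law of \citet{serieye2023}, and the triangle inequality gives
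\begin{equation}\label{eq:delayfree}
a_{k+1}\le\|x_{k+1}-\rho_{\theta_k+1}\|_{P_{\theta_k+1}}\le(\lambda+\tau)a_k+\delta .
\end{equation}
Hence every $\tau<1-\lambda$ is tolerated, whatever $\kappa$ is. The open-loop choice $\theta_{k+1}=\theta_k+1$ also satisfies \eqref{eq:delayfree}, for any delay.

For $d=1$, we recall Theorem~2 of \citet{portilla2026}. Its variable $R$ is set to zero, and its main LMI is written as a quadratic inequality by a Schur complement.

\begin{theorem}\citep{portilla2026}\label{th:source}
Let $d=1$, $\mu,\gamma\in(0,1)$ and $Q\succ0$. For every $i\in\D$, assume \eqref{eq:rho}, $P_i\succ0$, $\bar A_{\nu(i)}\T P_{i+1}\bar A_{\nu(i)}\prec(1-\mu)P_i$ and
\begin{multline}\label{eq:LMI}
(1-\gamma)\big(\|z\|_{P_i}^2+\|y-z\|_Q^2\big)+\gamma t^2>(1-\mu)\|y\|_{P_i}^2\\
+\|(A-\bar A_{\nu(i)})y+t(A\rho_i+B-\rho_{i+1})\|_Q^2
\end{multline}
for all vertices $[A,B]$ of $\mathcal P_{\nu(i)}$ and all nonzero $(y,z,t)\in\R^{2n+1}$. Then, under \eqref{eq:minswitch}, the set where
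$\|\chi_k^1-\rho_{\theta_k}\|^2_{P_{\theta_k}}+\|x_k-\chi_k^1\|_Q^2\le1$
is invariant and robustly globally exponentially stable.
\end{theorem}

The next corollary expresses this result in terms of $(\lambda,\kappa,\tau)$.

\begin{corollary}\label{cor:source}
If $\tau<(1-\lambda)/\kappa$, every member of $\Sigma(\lambda,\kappa,\tau)$ satisfies the conditions of Theorem~\ref{th:source} after a common scaling of the $P_i$. This scaling leaves \eqref{eq:minswitch} unchanged.
\end{corollary}
\begin{pf}
Let $g=\lambda/(\kappa\tau)$ and $Q=g\kappa^2I$, so that $gP_i\preceq Q\preceq g\kappa^2P_{i+1}$. By \eqref{eq:tau} and the Cauchy--Schwarz inequality,
\begin{gather*}
\lambda^2\|y\|_{P_i}^2+\|(A-\bar A_{\nu(i)})y\|_Q^2\le(\lambda^2+g\kappa^2\tau^2)\|y\|_{P_i}^2,\\
\|y\|_{P_i}^2\le(1+1/g)\big(\|z\|_{P_i}^2+\|y-z\|_Q^2\big).
\end{gather*}
The product of the two constants is $(\lambda+\kappa\tau)^2<1$. So \eqref{eq:LMI} holds on the subspace $t=0$ for $\gamma=0$ and $\mu=1-\lambda^2$. By continuity, it holds there for a small $\gamma>0$ and a slightly smaller $\mu$.

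Now multiply $Q$ and all $P_i$ by $\varepsilon>0$. The difference of the two sides of \eqref{eq:LMI} becomes $\varepsilon\Phi+\gamma t^2$, where $\Phi$ is a quadratic form that is positive definite on $t=0$. This sum is positive definite for small $\varepsilon$, and there are finitely many such forms.
\end{pf}

\subsection{Objectives}
The closed loop is \emph{ultimately bounded} if $\limsup_k|x_k|$ is bounded by a constant common to all its solutions. This is the least that one asks of a global attractor. If $\delta=0$, all plants share the nominal limit cycle. We then call the closed loop \emph{convergent} if all its solutions approach the set $\{\rho_i\}_{i\in\D}$. Our objectives are:
\begin{itemize}
\item to find, for each $d$, the threshold on $\tau$ below which every member of $\Sigma(\lambda,\kappa,\tau)$ is made ultimately bounded by some prediction-based law;
\item to decide how much the bound $(1-\lambda)/\kappa$ of Corollary~\ref{cor:source} can be improved.
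\end{itemize}

\section{Robustness margin of predictive control}\label{sec:margin}
\subsection{Properties of the predictor}
All our negative results rest on the following obstruction.

\begin{lemma}\label{lem:false}
Fix a model and $\chi\in\R^n$. Suppose that, for each $j\in\K$, there are $\xi_j\in\R^n$ and $[A,B]\in\mathcal P_j$ with
\begin{equation}\label{eq:false}
A\xi_j+B=\xi_j,\qquad \hat A_j^d\xi_j+\sum_{s=0}^{d-1}\hat A_j^s\hat B_j=\chi .
\end{equation}
Then, for every map $f$, one of the constant sequences $(x_k,\sigma_k)\equiv(\xi_j,j)$ is a solution of the closed loop, with constant plant matrices.
\end{lemma}
\begin{pf}
Take $j=f(\chi)$. Along the constant sequence $(\xi_j,j)$, we have $\chi_k^d=\chi$ for all $k\ge d$. The law therefore keeps selecting $j$.
\end{pf}

We call such a solution a \emph{false equilibrium}. In the positive direction, define
\begin{equation}\label{eq:Gamma}
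\Gamma_d=\kappa\sum_{s=0}^{d-1}L^s+\frac{L^d}{1-\lambda}
=\kappa\sum_{s=0}^{d-2}L^s+\frac{L^d}{\lambda(1-\lambda)} .
\end{equation}
Note that $1/\Gamma_1=(1-\lambda)/\kappa$.

\begin{lemma}\label{lem:convergence}
Let $\tau\Gamma_d<1$. For each member of $\Sigma(\lambda,\kappa,\tau)$, there are $c>0$ and $\alpha\in(0,1)$ such that all solutions under \eqref{eq:minswitch} satisfy, for $k\ge d$,
$$\|x_k-\rho_{\theta_k}\|_{P_{\theta_k}}\le\frac{\Gamma_d\,\delta}{1-\tau\Gamma_d}+c\,\alpha^k(1+|x_0|).$$
\end{lemma}
\begin{pf}
Let $a_k$ be the left-hand side and $b_k=\|\chi_k^d-\rho_{\theta_k}\|_{P_{\theta_k}}$. As in Lemma~2 of \citet{portilla2026}, the one-step error $w_k=x_{k+1}-\chi_{k+1}^1$ satisfies, for $k\ge d$,
$$w_k=(A_k-\bar A_{\sigma_k})(x_k-\rho_{\theta_k})+A_k\rho_{\theta_k}+B_k-\rho_{\theta_k+1}.$$
Therefore,
\begin{equation}\label{eq:w}
\|w_k\|_{P_{\theta_k+1}}\le\tau a_k+\delta .
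\end{equation}
Let $k\ge2d+1$ and $0\le s\le d$. By \eqref{eq:predictor},
$$\chi_k^s-\chi_k^{s+1}=\bar A_{\sigma_{k-1}}\cdots\bar A_{\sigma_{k-s}}w_{k-s-1}.$$
By \eqref{eq:lambda} and \eqref{eq:kappa}, each factor $\bar A_{\sigma_t}$ has gain at most $L$ from the $P_{\theta_{t-1}+1}$ norm to the $P_{\theta_t+1}$ norm. Hence
\begin{equation}\label{eq:diff}
\|\chi_k^s-\chi_k^{s+1}\|_{P_{\theta_{k-1}+1}}\le L^s(\tau a_{k-s-1}+\delta).
\end{equation}
Summing over $s<d$ and changing the norm once more gives
\begin{equation}\label{eq:a}
a_k\le b_k+\kappa\sum_{s=0}^{d-1}L^s(\tau a_{k-s-1}+\delta).
\end{equation}
Next, \eqref{eq:minswitch} gives $b_k\le\|\chi_k^d-\rho_{\theta_{k-1}+1}\|_{P_{\theta_{k-1}+1}}$, and
$$\chi_k^{d+1}-\rho_{\theta_{k-1}+1}=\bar A_{\sigma_{k-1}}(\chi_{k-1}^d-\rho_{\theta_{k-1}}).$$
With \eqref{eq:diff} for $s=d$, we obtain
\begin{equation}\label{eq:b}
b_k\le\lambda b_{k-1}+L^d(\tau a_{k-d-1}+\delta).
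\end{equation}
The constants $a^*=\Gamma_d\delta/(1-\tau\Gamma_d)$ and $b^*=L^d(\tau a^*+\delta)/(1-\lambda)$ satisfy \eqref{eq:a} and \eqref{eq:b} with equality. Since $\tau\Gamma_d<1$, there is $\alpha\in(\lambda,1)$ such that
$$\beta=\frac{\tau L^d\alpha^{-d}}{\alpha-\lambda}\quad\text{satisfies}\quad \beta+\kappa\tau\sum_{s=0}^{d-1}L^s\alpha^{-s-1}\le1 .$$
For $M=c(1+|x_0|)$ with $c$ large, the bounds $a_k\le a^*+M\alpha^k$ and $b_k\le b^*+\beta M\alpha^k$ hold for $d\le k\le2d$. They extend to all $k$ by induction, using first \eqref{eq:b} and then \eqref{eq:a}.
\end{pf}

\subsection{Definition and properties of the margin}
Let $\mathcal G$ be the convex cone of pairs $(G,H)$ of symmetric matrices of order $d+1$ such that
\begin{subequations}\label{eq:cone}
\begin{gather}
G\preceq\kappa^2H,\qquad H\preceq\kappa^2G,\label{eq:cone1}\\
G_{dd}\le H_{dd},\qquad H^+\preceq\lambda^2G^- .\label{eq:cone2}
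\end{gather}
\end{subequations}
One should think of $H$ and $G$ as the Gram matrices of $\chi_k^0,\dots,\chi_k^d$ in the norms of the phases $\theta_{k-1}+1$ and $\theta_k$, respectively. Define $\tau_d\ge0$ by the semidefinite program
\begin{equation}\label{eq:SDP}
\tau_d^2=\min\{\psi(H):\ (G,H)\in\mathcal G,\ G_{00}=1\}.
\end{equation}
Condition \eqref{eq:cone1} gives $G\preceq\kappa^4G$, so $G\succeq0$, and likewise $H\succeq0$. On $\mathcal G$ we also have
\begin{equation}\label{eq:compact}
H_{00}\le\kappa^2G_{00},\qquad H_{s+1,s+1}\le L^2H_{ss}.
\end{equation}
The feasible set of \eqref{eq:SDP} is thus compact. It contains $(W,W)$, where $W_{st}=\lambda^{s+t}$, so the minimum exists and $\tau_d\le1-\lambda$.

The next lemma turns a feasible pair into an equilibrium whose prediction is fixed by a reflection. With blocks of order $d+1$, let
$$\Pi_1=\begin{bmatrix}I&0\\0&\kappa^2I\end{bmatrix},\quad J=\begin{bmatrix}0&I\\I&0\end{bmatrix},\quad \Pi_2=J\Pi_1J .$$

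\begin{lemma}\label{lem:realization}
Let $\tau>\tau_d$. There are $\tau_0\in[0,\tau)$, square matrices $F,D$ of order $2d+2$ and a vector $q\ne0$ such that
\begin{gather*}
F\T\Pi_2F=\lambda^2\Pi_1,\qquad D\T\Pi_2D\preceq\tau_0^2\Pi_1,\\
(F+D)q=q,\qquad JF^dq=F^dq,
\end{gather*}
and $F+\vartheta D$ is invertible for all $\vartheta\in[0,1]$.
\end{lemma}
\begin{pf}
Start from a minimizer of \eqref{eq:SDP}. We modify it in three steps, each preserving $(G,H)\in\mathcal G$ and $\psi(H)<\tau^2G_{00}$, to obtain
\begin{equation}\label{eq:normal}
H_{01}>0,\qquad G_{dd}=H_{dd},\qquad H^+=\lambda^2G^- .
\end{equation}
First, if $H_{01}<0$, multiply the $(s,t)$ entries of both matrices by $(-1)^{s+t}$. This preserves \eqref{eq:cone} and decreases $\psi(H)$. Adding a small positive multiple of $(W,W)$ then gives $H_{01}>0$.

Second, move $G$ along the segment towards $\kappa^2H$ until $G_{dd}=H_{dd}$. The matrix $G$ increases in the semidefinite order and stays below $\kappa^2H$, so all constraints are kept.

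Third, let $\Omega=\lambda^2G^--H^+\succeq0$. Let $\Lambda=[e_1,\,I_d]\in\R^{d\times(d+1)}$, and let $\Theta$ consist of the first $d$ columns of $\Lambda$. Every column of every power of $\Theta$ is a coordinate vector. Hence the series
$$X=\sum_{t\ge0}\lambda^{2t}(\Theta^t)\T\Omega\,\Theta^t\succeq0$$
converges, and $X=\Omega+\lambda^2\Theta\T X\Theta$. The matrix $Y=\Lambda\T X\Lambda\succeq0$ therefore satisfies
$$Y^+=\Omega+\lambda^2Y^-,\qquad Y_{00}=Y_{01}=Y_{11}\ge0 .$$
Adding $(Y,Y)$ to $(G,H)$ keeps \eqref{eq:cone1}, does not change $\psi(H)$, does not decrease $G_{00}$, and yields \eqref{eq:normal}.

Now consider the positive semidefinite matrices
$$U=\frac{\kappa^2H-G}{\kappa^4-1},\qquad V=\frac{\kappa^2G-H}{\kappa^4-1}.$$
They satisfy $G=U+\kappa^2V$, $H=\kappa^2U+V$ and $U_{dd}=V_{dd}$. Write them as the Gram matrices of vectors $p_0',\dots,p_d'$ and $p_0'',\dots,p_d''$ in $\R^{d+1}$. After an orthogonal transformation of the second family, $p_d'=p_d''$. The vectors $p_s=(p_s',p_s'')$ then have Gram matrix $G$ for $\Pi_1$ and $H$ for $\Pi_2$, and $Jp_d=p_d$.

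Since $H^+=\lambda^2G^-$, the assignment $\lambda p_s\mapsto p_{s+1}$, $s<d$, extends to a linear isometry from $(\R^{2d+2},\Pi_1)$ onto $(\R^{2d+2},\Pi_2)$. Let $F$ be $\lambda$ times this isometry, so that $Fp_s=p_{s+1}$. Set
$$q=p_0,\qquad D=\frac{(p_0-p_1)p_0\T\Pi_1}{G_{00}},\qquad \tau_0^2=\frac{\psi(H)}{G_{00}} .$$
The four relations of the lemma follow directly. Finally, $p_0\T\Pi_1F^{-1}=\lambda^{-2}p_1\T\Pi_2$ and $H_{11}=\lambda^2G_{00}$. Since $D$ has rank at most one,
$$\frac{\det(F+\vartheta D)}{\det F}=1-\vartheta+\vartheta\frac{H_{01}}{H_{11}}>0,\qquad \vartheta\in[0,1].$$
\end{pf}

Two explicit elements of $\mathcal G$ give upper bounds on $\tau_d$.

\begin{lemma}\label{lem:bounds}
It holds that
\begin{equation}\label{eq:bounds}
\tau_d\le\sqrt{1+\kappa^{-2}}\;\frac{\lambda(1-\lambda)}{L^d},\qquad
\tau_d\,\kappa\sum_{s=0}^{d-1}L^s\le2 .
\end{equation}
\end{lemma}
\begin{pf}
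For the first bound, let $\beta=\sqrt{\kappa^2-\lambda^2}$ and $\zeta=\sqrt{1+\beta^2}>\kappa$. Define square-summable sequences by
$$v_d=\beta(\zeta^{-1},\zeta^{-2},\dots),\qquad v_s=L^{-1}(\beta,v_{s+1}),\quad s<d,$$
where $(\beta,v)$ is $v$ preceded by the entry $\beta$. Then $|v_d|=1$ and $v_{d-1}=(\zeta/L)v_d$. Their Gram matrix $V$ satisfies $L^2V^-=V^++\beta^2\1$. Consequently,
$$(G,H)=(\kappa^2V+\1,\ V+\kappa^2\1)\in\mathcal G .$$
The map $v\mapsto L^{-1}(\beta,v)$ divides distances by $L$, so
$$\sqrt{\psi(H)}=|v_0-v_1|=(\zeta-L)L^{-d}.$$
Moreover, $|v_s|$ is obtained from $|v_{s+1}|$ by a fixed increasing function, and $|v_{d-1}|>|v_d|$. Thus $|v_0|\ge\zeta/L$ and
$$G_{00}\ge\zeta^2/\lambda^2+1=(1+\kappa^2)/\lambda^2 .$$
The first bound follows from $\tau_d^2\le\psi(H)/G_{00}$ and
$$\zeta-L=\frac{(1+\kappa^2)(1-\lambda^2)}{\zeta+L}\le\frac{(1+\kappa^2)(1-\lambda)}{\kappa}.$$

For the second bound, let $S$ be the lower shift matrix of order $d$, so that $|S|\le1$ and $S^d=0$. For $y\ne0$, let $H$ be the Gram matrix of the vectors $(LS)^sy$, $0\le s\le d$. Then $(\kappa^2H,H)\in\mathcal G$, which gives $\tau_d\kappa|y|\le|(I-LS)y|$. Hence $\tau_d\kappa|M|\le1$ for $M=(I-LS)^{-1}=\sum_{s<d}L^sS^s$. It remains to show that $|M|\ge\frac12\sum_{s<d}L^s$.

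If $L\le1$, test $M$ on both sides with the vector of ones. Chebyshev's sum inequality gives
$$|M|\ge\frac1d\sum_{s<d}(d-s)L^s\ge\frac12\sum_{s<d}L^s .$$
If $L>1$, let $h=1/L$. Test $M$ on the right with $(1,h,\dots,h^{d-1})$ and on the left with its reversal. This gives
$$|M|\ge L^{d-1}\,\frac{\sum_{t<d}(t+1)h^{2t}}{\sum_{t<d}h^{2t}},$$
so it suffices to prove
$$\sum_{0\le s,s'<d}h^{s+2s'}\le\sum_{0\le t<d}2(t+1)h^{2t}.$$
Write each side as a list of powers of $h$, ordered by increasing exponent. The left list has $d^2$ terms and the right one has $d(d+1)$. On the right, the terms in positions $t(t+1)+1,\dots,(t+1)(t+2)$ have exponent $2t$. On the left, at most $t(t+1)$ terms have exponent below $2t$. Since $h<1$, the inequality holds term by term.
\end{pf}

\subsection{Main result}
The number $\tau_d$ is the worst-case margin of min-switching and also that of the best prediction-based law.

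\begin{theorem}\label{th:main}
Let $d\ge1$, $\lambda\in(0,1)$ and $\kappa>1$.
\begin{enumerate}[label=(\alph*)]
\item If $\tau<\tau_d$, every member of $\Sigma(\lambda,\kappa,\tau)$ is ultimately bounded under \eqref{eq:minswitch}. More precisely, there are $c>0$ and $\omega>1$ such that $|x_k|^2\le c(1+\omega^{-k}|x_0|^2)$ along all its solutions.
\item If $\tau>\tau_d$, there is a member of $\Sigma(\lambda,\kappa,\tau)$, with two modes, $\nu=(1,2)$, $\rho_1\neq\rho_2$ and $\delta=0$, that no prediction-based law makes ultimately bounded. For every model and every map $f$, its closed loop has false equilibria of arbitrarily large norm.
\item It holds that $1\le\Gamma_d\tau_d\le2+\sqrt2$. If $L>1$, then also
$$\Gamma_d\tau_d\le\sqrt{1+\kappa^{-2}}\Big(1+\frac{1-\lambda}{L-1}\Big).$$
\end{enumerate}
\end{theorem}

\begin{pf}
\emph{Proof of (a).} For pairs $(G,H)$ satisfying \eqref{eq:cone1}, let $\phi(G,H)$ be the largest of the three numbers
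$$G_{dd}-H_{dd},\quad \max\operatorname{eig}(H^+-\lambda^2G^-),\quad \psi(H)-\tau^2G_{00}.$$
If $\phi(G,H)\le0$, then $(G,H)\in\mathcal G$ and $\tau_d^2G_{00}\le\psi(H)\le\tau^2G_{00}$. This forces $G_{00}=0$, and then $H=0$ by \eqref{eq:compact}. The function $\phi$ is continuous and positively homogeneous, and the set defined by \eqref{eq:cone1} and $\tr H=1$ is compact. So there is $\eta_0>0$ with
\begin{equation}\label{eq:gap}
\phi(G,H)\ge\eta_0\tr H\quad\text{whenever \eqref{eq:cone1} holds.}
\end{equation}
Fix $\omega>1$ such that $(\omega^2-1)(1+\tau^2)\kappa^2\le\eta_0/2$.

Along a solution, let $Z_k=[\chi_k^0,\dots,\chi_k^d]$ and
$$G_k=Z_k\T P_{\theta_k}Z_k,\qquad H_k=Z_k\T P_{\theta_{k-1}+1}Z_k,$$
for $k\ge d$ and $k>d$, respectively. By \eqref{eq:kappa}, $(G_k,H_k)$ satisfies \eqref{eq:cone1}. There is also a constant $c_1$, independent of the solution, such that for $k>d$,
\begin{align*}
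(G_k)_{dd}&\le\omega(H_k)_{dd}+c_1,\\
H_k^+&\preceq\omega\lambda^2G_{k-1}^-+c_1I,\\
\psi(H_k)&\le\omega\tau^2(G_{k-1})_{00}+c_1 .
\end{align*}
The first line follows by comparing $\theta_k$ with $\theta_{k-1}+1$ in \eqref{eq:minswitch}. The second follows from \eqref{eq:predictor} and \eqref{eq:lambda}. The third follows from \eqref{eq:w}, because $\psi(H_k)=\|w_{k-1}\|^2_{P_{\theta_{k-1}+1}}$. In each case, Young's inequality separates the bounded terms involving $\rho_i$, $\bar B_j$ and $\delta$, at the cost of the factor $\omega$.

For $T>d$, let
$$\bar G=\sum_{k=d+1}^T\omega^kG_k,\qquad \bar H=\sum_{k=d+1}^T\omega^kH_k .$$
This pair satisfies \eqref{eq:cone1}, and
$$\sum_{k=d+1}^T\omega^kG_{k-1}\preceq\omega\bar G+\omega^{d+1}G_d .$$
The trace of $G_d$ is at most a constant times $1+|x_0|^2$. Summing the three inequalities with weights $\omega^k$ therefore gives
\begin{align*}
\bar G_{dd}&\le\omega\bar H_{dd}+r_T,\\
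\bar H^+&\preceq\omega^2\lambda^2\bar G^-+r_TI,\\
\psi(\bar H)&\le\omega^2\tau^2\bar G_{00}+r_T,
\end{align*}
where $r_T=c_2(\omega^T+|x_0|^2)$ for a constant $c_2$. Since $\tr\bar G\le\kappa^2\tr\bar H$, the choice of $\omega$ yields
$$\phi(\bar G,\bar H)\le\tfrac12\eta_0\tr\bar H+r_T .$$
With \eqref{eq:gap}, we conclude that $\omega^T|x_T|^2\le\tr\bar H\le2r_T/\eta_0$. The times $k\le d$ are covered by enlarging $c$.

\emph{Proof of (b).} Take $\tau_0,F,D,q$ from Lemma~\ref{lem:realization}, and let
\begin{align*}
(F_1,D_1,q_1)&=(F,D,q),\\
(F_2,D_2,q_2)&=(JFJ,JDJ,Jq).
\end{align*}
For $j=1,2$, we have $(F_j+D_j)q_j=q_j$ and $F_j^dq_j=F^dq$. These are equilibria with equal nominal predictions. A different model could separate the two predictions. To prevent this, we use $m$ copies that share one uncertainty budget, so that any model is almost nominal on some copy.

Let $C\ge1$ bound the $|\cdot|_1$ norms of $D_j$, $F_j+\vartheta D_j$ and $(F_j+\vartheta D_j)^{-1}$, for $j=1,2$ and $\vartheta\in[0,1]$. Set
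$$\eta=\min\Big\{\frac1{2C},\frac{\tau-\tau_0}{\kappa}\Big\},\quad C_1=4|q|_1\sum_{s=1}^{d}(2C^2)^{s}.$$
Choose $m$ so large that
\begin{equation}\label{eq:m}
\frac{C_1}{m}\le\frac{|q|_\infty}{2},\qquad \frac{2(1+C)C_1}{m|q|_\infty}<\eta .
\end{equation}
Let $n=m(2d+2)$, and let $\mathcal A_j$ be the polytope of matrices
$$\diag(F_j+\vartheta_1D_j,\dots,F_j+\vartheta_mD_j)+E,$$
where $\vartheta_l\ge0$, $\sum_l\vartheta_l\le1$ and $\sum_{s,t}|E_{st}|\le\eta$. Choose any $\rho_1\ne\rho_2$ in $\R^n$. With indices modulo~2, define
\begin{gather*}
\mathcal P_j=\{[A,\ \rho_{j+1}-A\rho_j]:\ A\in\mathcal A_j\},\quad P_j=I_m\otimes\Pi_j,\\
\bar A_j=I_m\otimes F_j,\qquad \bar B_j=\rho_{j+1}-\bar A_j\rho_j .
\end{gather*}
Then \eqref{eq:rho}--\eqref{eq:kappa} hold for $\nu=(1,2)$, and $\delta=0$. Condition \eqref{eq:tau} holds because, for $A\in\mathcal A_j$,
$$\|(A-\bar A_j)x\|_{P_{j+1}}\le(\tau_0+\kappa\eta)\|x\|_{P_j}.$$
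Since $C\eta\le1/2$, every $A\in\mathcal A_j$ is invertible, with $|A^{-1}|_1\le2C$.

Now fix any model. Let $\iota_l=e_l\otimes I_{2d+2}$ be the embedding of the $l$th copy. By the definition of $\mathcal A_j$,
$$\sum_{l=1}^m|(\hat A_j-\bar A_j)\iota_l|_1\le C+\eta\le2C,\qquad j=1,2 .$$
Hence there is one $l$ with $|(\hat A_j-\bar A_j)\iota_l|_1\le4C/m$ for both $j$. Let $p=\iota_lF^dq=\bar A_j^d\iota_lq_j$ and $y_j=\hat A_j^{-d}p$. The telescoping identity
$$\iota_lq_j-y_j=\sum_{s=0}^{d-1}\hat A_j^{-s-1}(\hat A_j-\bar A_j)\iota_lF_j^sq_j$$
gives $|\iota_lq_j-y_j|_1\le C_1/m$. The matrix $A_j'=\bar A_j+\iota_lD_j\iota_l\T$ fixes $\iota_lq_j$, and $|A_j'|_1\le C$. By \eqref{eq:m}, $|y_j|_\infty\ge|q|_\infty/2$ and
\begin{equation}\label{eq:residual}
|y_j-A_j'y_j|_1<\eta\,|y_j|_\infty .
\end{equation}

For $t>0$, let $\xi_j$ solve the second equation of \eqref{eq:false} with $\chi=tp$. Then $\xi_j-ty_j$ does not depend on $t$. Set
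$$z_j=\xi_j-\rho_j,\qquad g_j=\xi_j-\rho_{j+1}-A_j'z_j .$$
By \eqref{eq:residual}, $|g_j|_1<\eta|z_j|_\infty$ for both $j$ and all large $t$. Let $s$ be the index of an entry of $z_j$ of largest modulus, and let
$$E_j=g_je_s\T/(e_s\T z_j).$$
The absolute values of the entries of $E_j$ sum to less than $\eta$, so $A=A_j'+E_j\in\mathcal A_j$. Since $E_jz_j=g_j$, we have $A\xi_j+(\rho_{j+1}-A\rho_j)=\xi_j$. Thus \eqref{eq:false} holds for both modes. By Lemma~\ref{lem:false}, for every $f$ and every large $t$, either $\xi_1$ or $\xi_2$ is a false equilibrium. Both tend to infinity with $t$.

\emph{Proof of (c).} If $\Gamma_d\tau_d<1$, take $\tau\in(\tau_d,1/\Gamma_d)$. Lemma~\ref{lem:convergence} then contradicts (b). Hence $\Gamma_d\tau_d\ge1$. Applying the two bounds \eqref{eq:bounds} to the two terms of the last expression in \eqref{eq:Gamma} gives $\Gamma_d\tau_d\le2+\sqrt2$. If $L>1$, then
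$$\kappa\sum_{s=0}^{d-2}L^s\le\frac{L^d}{\lambda(L-1)},$$
and the first bound in \eqref{eq:bounds} gives the remaining claim.
\end{pf}

\begin{corollary}\label{cor:unit}
Let $d=1$. The conditions of \citet{portilla2026} cover the whole class $\Sigma(\lambda,\kappa,\tau)$ if $\tau<(1-\lambda)/\kappa$. No design of prediction-based laws achieves ultimate boundedness on the whole class if
$$\tau>\sqrt{1+\kappa^{-2}}\;\frac{1-\lambda}{\kappa}.$$
\end{corollary}
\begin{pf}
Combine Corollary~\ref{cor:source}, Theorem~\ref{th:main}(b) and \eqref{eq:bounds}.
\end{pf}

\begin{remark}
Theorem~\ref{th:main} concerns the worst member of a class. A particular system may tolerate much more than $\tau_d$. The system in (b) depends on $d$, and its dimension may be large. If only the nominal model is allowed, then $y_j=\iota_lq_j$ in the proof, and $m=1$, $n=2d+2$ suffice.
\end{remark}

\begin{remark}
Lemma~\ref{lem:false}, and hence (b), extends to laws with memory
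$$\sigma_k=f(\chi_k^d,\dots,\chi_{k-h}^d,\sigma_{k-1},\dots,\sigma_{k-h}),$$
where the memory is part of the initial condition. It suffices that, for each $\chi$, some mode $j$ satisfies $f(\chi,\dots,\chi,j,\dots,j)=j$. This covers moving averages of the prediction, and min-switching with hysteresis or a penalty on mode changes.
\end{remark}

\begin{remark}\label{rem:escape}
The limitation is caused by reducing the available information to one predicted point. If $\tau_d<\tau<1-\lambda$, then \eqref{eq:delayfree} shows that the system in (b) is convergent under periodic switching, and under min-switching without delay. For $d=1$, \eqref{eq:delayfree} also holds for the min-max feedback
$$\theta_{k+1}\in\argmin_{i\in\D}\ \max_{[A,B]\in\mathcal P_{\sigma_k}}\|Ax_k+B-\rho_i\|_{P_i},$$
in the form $a_{k+1}\le(\lambda+\tau)a_k+\delta$. This follows by testing $i=\theta_k+1$.
\end{remark}

\section{Illustrative examples}\label{sec:example}
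Take $\lambda=0.8$ and $\kappa=10$. Without delay, every $\tau<0.2$ is tolerated. Table~\ref{tab:margin} lists the lower bound $1/\Gamma_d$ and the first upper bound in \eqref{eq:bounds}. One step of delay removes about nine tenths of the margin, and each further step divides it by about eight.

\begin{table}[ht]
\centering
\caption{Bounds on $\tau_d$, rounded outwards.}\label{tab:margin}
\begin{tabular}{ccc}
\hline
$d$ & lower bound & upper bound\\
\hline
1 & $2.00\cdot10^{-2}$ & $2.01\cdot10^{-2}$\\
2 & $2.43\cdot10^{-3}$ & $2.52\cdot10^{-3}$\\
3 & $3.03\cdot10^{-4}$ & $3.15\cdot10^{-4}$\\
5 & $4.74\cdot10^{-6}$ & $4.91\cdot10^{-6}$\\
\hline
\end{tabular}
\end{table}

For convergence with the nominal model, a planar example closes the small gap in Corollary~\ref{cor:unit}.

\begin{proposition}\label{prop:planar}
Let $d=1$. Every member of $\Sigma(\lambda,\kappa,\tau)$ with $\delta=0$ is made convergent by some prediction-based law with the nominal model if and only if $\tau<(1-\lambda)/\kappa$.
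\end{proposition}
\begin{pf}
Sufficiency is Lemma~\ref{lem:convergence}. For necessity, let $\kappa\tau\ge1-\lambda$, $\rho_1=-\lambda e_2$ and $\rho_2=-\lambda e_1$. Consider the two modes $x\mapsto\rho_{j+1}+A_j(\vartheta)(x-\rho_j)$, where
$$A_1(\vartheta)=\begin{bmatrix}0&\lambda\\\lambda&\vartheta\end{bmatrix},\quad
A_2(\vartheta)=\begin{bmatrix}\vartheta&\lambda\\\lambda&0\end{bmatrix},\quad|\vartheta|\le1-\lambda .$$
Take $\vartheta=0$ as nominal, $\nu=(1,2)$, $P_1=\diag(1,\kappa^2)$ and $P_2=\diag(\kappa^2,1)$. Then \eqref{eq:class} holds and $\delta=0$.

For $\vartheta=1-\lambda$, mode~1 fixes $\xi_1=(1-\lambda)e_2$ and mode~2 fixes $\xi_2=(1-\lambda)e_1$. Both nominal predictions equal $0$. By Lemma~\ref{lem:false}, every law has a false equilibrium at $\xi_1$ or $\xi_2$. Neither point lies on the limit cycle.
\end{pf}

The exponential effect of the delay also appears for fixed nominal modes, with uncertainty only in the affine terms.

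\begin{proposition}\label{prop:saddle}
Let $\varrho>1$. Suppose that each nominal mode has an equilibrium $\bar\xi_j$, and let $\mathcal U_j$ be the spectral subspace of $\bar A_j$ for the eigenvalues of modulus greater than $\varrho$. Assume that the affine spaces $\bar\xi_j+\mathcal U_j$, $j\in\K$, have a common point. Then there is $c>0$, independent of $d$, with the following property. If each $\mathcal P_j$ contains $[\bar A_j,\bar B_j+b]$ for all $|b|\le c\varrho^{-d}$, then every prediction-based law with the nominal model has a false equilibrium within distance $c\varrho^{-d}$ of some $\bar\xi_j$.
\end{proposition}
\begin{pf}
Let $\chi$ be a common point, and set
$$y_j=(\bar A_j|_{\mathcal U_j})^{-d}(\chi-\bar\xi_j),\qquad b_j=(I-\bar A_j)y_j .$$
Both vectors have norm at most $c\varrho^{-d}$ for a suitable $c$. The point $\xi_j=\bar\xi_j+y_j$ is fixed by the plant $[\bar A_j,\bar B_j+b_j]$. Its nominal prediction is $\bar\xi_j+\bar A_j^dy_j=\chi$, so Lemma~\ref{lem:false} applies.
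\end{pf}

For some $\varrho>1$, the intersection hypothesis holds for any two planar saddle modes with different unstable directions. An instance is $\bar A_1=\diag(1/8,2)$ and $\bar A_2=\diag(2,1/8)$, with any $\varrho\in(1,2)$. Here $\bar A_2\bar A_1=I/4$, so periodic switching brings the state within $O(\varrho^{-d})$ of the nominal limit cycle under uncertainty of this size. If $\bar\xi_1\ne\bar\xi_2$, neither equilibrium lies on that cycle. A law based on the nominal prediction can nevertheless remain next to one of them forever.

\section{Conclusions}\label{sec:conclusions}
For ultimate boundedness over the classes $\Sigma(\lambda,\kappa,\tau)$, predictive min-switching has the largest robustness margin among all prediction-based laws, for every delay. This margin is given by \eqref{eq:SDP}, and constant plant matrices suffice to defeat every such law above it. For one step of delay, the conditions of \citet{portilla2026} reach it up to a factor $\sqrt{1+\kappa^{-2}}$. For longer delays and $\lambda\kappa>1$, its exponential decay cannot be avoided by another Lyapunov function, another function of the prediction, or another model in the polytopes.

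We have not treated the boundary case $\tau=\tau_d$. For $d\ge2$, the exact threshold for convergence also remains open; our results place it between $1/\Gamma_d$ and $\tau_d$.

\begin{thebibliography}{13}

\bibitem[{Bolzern and Colaneri(1988)}]{bolzern1988}
Bolzern, P. and Colaneri, P. (1988).
\newblock The periodic {L}yapunov equation.
\newblock \emph{SIAM Journal on Matrix Analysis and Applications}, 9(4), 499--512.

\bibitem[{Cort{\'e}s et~al.(2012)}]{cortes2012}
Cort{\'e}s, P., Rodr{\'i}guez, J., Silva, C., and Flores, A. (2012).
\newblock Delay compensation in model predictive current control of a three-phase inverter.
\newblock \emph{IEEE Trans. on Industrial Electronics}, 59(2), 1323--1325.

\bibitem[{Couthures et~al.(2026)}]{couthures2026}
Couthures, A., Bianchin, G., and Hendrickx, J.M. (2026).
\newblock Worst-case finite-horizon analysis of perturbed {LQR} via performance estimation problem.
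\newblock arXiv:2610.29910.

\bibitem[{Drori and Teboulle(2014)}]{drori2014}
Drori, Y. and Teboulle, M. (2014).
\newblock Performance of first-order methods for smooth convex minimization: a novel approach.
\newblock \emph{Mathematical Programming}, 145, 451--482.

\bibitem[{Egidio et~al.(2020)}]{egidio2020}
Egidio, L., Daiha, H., and Deaecto, G. (2020).
\newblock Global asymptotic stability of limit cycle and $\mathcal{H}_2/\mathcal{H}_\infty$ performance of discrete-time switched affine systems.
\newblock \emph{Automatica}, 116, 108927.

\bibitem[{Findeisen et~al.(2011)}]{findeisen2011}
Findeisen, R., Gr{\"u}ne, L., Pannek, J., and Varutti, P. (2011).
\newblock Robustness of prediction based delay compensation for nonlinear systems.
\newblock arXiv:1105.3268.

\bibitem[{Karafyllis and Krstic(2013)}]{karafyllis2013}
Karafyllis, I. and Krstic, M. (2013).
\newblock Robust predictor feedback for discrete-time systems with input delays.
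\newblock \emph{International Journal of Control}, 86(9), 1652--1663.

\bibitem[{Katsanikakis et~al.(2026)}]{katsanikakis2026}
Katsanikakis, A., Bekiaris-Liberis, N., and Bresch-Pietri, D. (2026).
\newblock Predictor-feedback stabilization of linear switched systems with state-dependent switching and input delay.
\newblock arXiv:2603.20027.

\bibitem[{Megretski and Treil(1993)}]{megretski1993}
Megretski, A. and Treil, S. (1993).
\newblock Power distribution inequalities in optimization and robustness of uncertain systems.
\newblock \emph{Journal of Mathematical Systems, Estimation, and Control}, 3(3), 301--319.

\bibitem[{Portilla et~al.(2024)}]{portilla2024}
Portilla, G., Albea, C., and Seuret, A. (2024).
\newblock Predictive control design for discrete switched affine systems subject to a constant input delay.
\newblock \emph{IEEE Control Systems Letters}, 8, 2553--2558.

\bibitem[{Portilla et~al.(2026)}]{portilla2026}
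Portilla, G., Albea, C., and Seuret, A. (2026).
\newblock Robust predictive control design for uncertain discrete switched affine systems subject to an input delay.
\newblock arXiv:2604.15982.

\bibitem[{Serieye et~al.(2023)}]{serieye2023}
Serieye, M., Albea, C., Seuret, A., and Jungers, M. (2023).
\newblock Attractors and limit cycles of discrete-time switching affine systems: nominal and uncertain cases.
\newblock \emph{Automatica}, 149, 110691.

\bibitem[{Taylor et~al.(2017)}]{taylor2017}
Taylor, A.B., Hendrickx, J.M., and Glineur, F. (2017).
\newblock Smooth strongly convex interpolation and exact worst-case performance of first-order methods.
\newblock \emph{Mathematical Programming}, 161, 307--345.

\end{thebibliography}
\end{document}
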